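\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\moss}{\textsc{Constrained-MOSS}\xspace}
\newcommand{\cert}{\textsc{Certified-MOSS}\xspace}
\newcommand{\scout}{\textsf{Scout}\xspace}
\newcommand{\backup}{\textsf{Backup}\xspace}

\title{\bf Optimal Fair Regret in Bandit-based Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that personalizes a feed tends to end up showing one kind of content. Celis, Kapoor, Salehi and Vishnoi proposed to prevent this by confining the distribution over the $k$ items to a polytope of fair distributions in every round. Their fast algorithm solves one linear program (LP) per round and has a regret bound of order at least $k\gamma^{-2}\log T$, where $\gamma$ is the gap between the two best vertices. We give an algorithm that solves $O(k\log T)$ LPs in total and has regret
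\[
O\Big(\frac1\kappa\sum_{a=1}^k\ln\Big(e+\frac{\min\{T\kappa^2,\,1/v^\star_a\}}{k}\Big)\Big),
\]
as well as $O(\sqrt{kT})$. Here $v^\star$ is the best fair distribution and $\kappa\ge\gamma$ is the least reward lost per unit of probability moved away from it. A matching lower bound holds for every vector of per-item exposure floors of total mass at most $1/2$. A second algorithm, with $T^{o(1)}$ additional steps, keeps both guarantees and also attains the exact Graves--Lai coefficient of $\ln T$ for Bernoulli rewards, on every polytope.
\end{abstract}

\section{Introduction}
A platform that learns from clicks gradually concentrates each user's feed on whatever that user clicks most. When the items are political articles or job advertisements, this concentration can be harmful. Celis, Kapoor, Salehi and Vishnoi \cite{CKSV18,CKSV19} let the platform or a regulator bound, in every round, the probability of showing each group of items. The learner then competes with the best distribution that obeys the bounds.

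They gave two algorithms. With $k$ items and a gap $\gamma$ between the two best vertices of the feasible polytope, the first has regret $\tilde O(\frac k\gamma(k^2+\log^2T))$ and solves $2k$ LPs per round. The second solves one LP per round and has regret $O(\log T/(\eta\gamma^2))$. It must be given a lower bound on $\gamma$ and a point at depth $\eta\le 1/k$ inside the polytope. Later work on bandits with mediator feedback improved the coefficient of $\log T$, and showed that the regret stays bounded when the best fair distribution uses every item \cite{DLOS}. These results leave a basic question open.
\emph{How much does it cost to learn under fairness constraints, and can an algorithm that solves only a few LPs pay no more than that?}

Our first contribution is a finite-time bound with no hidden instance-dependent terms. It shows how the exposure that fairness already requires reduces the need to explore: for an item that the best fair distribution shows with probability $v_a^\star$, the logarithm of the horizon is capped at about $\ln(1+1/(kv_a^\star))$. The bound also replaces $\gamma$ by a parameter that does not shrink merely because the constraints are narrow. For per-item floors we prove a matching lower bound. This determines the minimax regret at a given gap, up to an absolute constant, across the whole transition from logarithmic to bounded regret.

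Our second contribution is an algorithm that retains this bound and the worst-case rate $O(\sqrt{kT})$, and is also asymptotically optimal, with the exact constant, on every polytope. To our knowledge these guarantees have not previously been obtained together for this model. The exact constant is a statement about the limit $T\to\infty$, and we do not claim that it is approached at practical horizons. The first algorithm is the one intended for use.

\section{Bandit Optimization and Personalization}
As in \cite{CKSV18}, different user contexts are handled separately, so we fix one. There are $k\ge2$ items, or \emph{arms}. The $n$-th pull of arm $a$ yields a reward $X_{a,n}\in[0,1]$. All rewards are independent, and those of arm $a$ share a distribution with unknown mean $\mu_a$. An instance is \emph{Bernoulli} if all rewards lie in $\{0,1\}$. In round $t$ the learner uses its past observations to choose a distribution $p^t$ on $[k]$. It then draws $a^t\sim p^t$ and observes $a^t$ and its reward.

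We write $x_+=\max\{x,0\}$ and $p(G)=\sum_{a\in G}p_a$, and let $\kl(x,y)$ be the relative entropy between Bernoulli distributions with means $x$ and $y$. The letter $C$ denotes positive absolute constants, whose value may change from line to line.

\section{The Model}
Given groups $G_1,\dots,G_g\subseteq[k]$ and bounds $\ell_i\le u_i$, the model of \cite{CKSV18} requires every $p^t$ to lie in
\[
\cC=\{p\ge0:\ p([k])=1,\ \ \ell_i\le p(G_i)\le u_i\ \text{ for all } i\in[g]\}.
\]
Our upper bounds hold for any polytope $\cC$ of distributions. Let $V$ be its vertex set, with $|V|\ge2$. We access $\cC$ only through a routine $\LP(\lambda)$ that returns a vertex maximizing $\lambda^\top p$. We assume that each arm has positive probability under some $p\in\cC$, since other arms can be deleted. The expected fair regret is
\[
R_T:=\E\sum_{t=1}^T\Delta(p^t),\qquad\text{where}\quad \Delta(p):=\max_{q\in\cC}\mu^\top q-\mu^\top p .
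\]

Suppose that the optimal vertex $v^\star$ is unique. Let $S$ be its support, let $\gamma=\min_{v\in V\setminus\{v^\star\}}\Delta(v)$, and define
\[
\kappa_a:=\min_{v\in V:\,v_a>v_a^\star}\frac{\Delta(v)}{\frac12\|v-v^\star\|_1},\qquad
\kappa:=\min_a\kappa_a,\qquad
\delta_a:=\min_{v\in V:\,v_a>v_a^\star}\frac{\Delta(v)}{v_a-v_a^\star},
\]
with $\min\emptyset=\infty$. Thus $\kappa$ is the least reward lost per unit of probability moved away from $v^\star$, and $\delta_a$ is the amount by which $\mu_a$ can rise before $v^\star$ stops being optimal. We have $\gamma\le\kappa\le\kappa_a\le\delta_a$ and $\kappa\le1$.

Let $\Lambda(v)$ be the set of $\lambda\in[0,1]^k$ for which $v$ does not maximize $\lambda^\top p$ over $\cC$. For $\mu\in(0,1)^k$, call $\lambda\in(0,1)^k$ \emph{confusing} if $\lambda\in\Lambda(v^\star)$ and $\lambda$ agrees with $\mu$ on $S$. The Graves--Lai constant \cite{GL} of the instance is
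\begin{equation}\label{eq:GL}
c^\star:=\inf\Big\{\sum_{v\in V}w_v\Delta(v):\ w\ge0,\ \ \sum_{v\in V}w_v\sum_av_a\,\kl(\mu_a,\lambda_a)\ge1\ \text{ for all confusing }\lambda\Big\}.
\end{equation}
An algorithm is \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every Bernoulli instance.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Optimization in $T$ rounds}&\textbf{Regret bound}\\\hline
$L_1$-OFUL \cite{CKSV18}&$2kT$ LPs&$\tilde O(\frac k\gamma(k^2+\log^2T))$\\\hline
Constrained-$\eps$-Greedy \cite{CKSV18}&$T$ LPs&$O(\frac1{\eta\gamma^2}\log T)$\\\hline
Exp4 \cite{ECMR}&maintains weights on $V$&$O(\frac\chi\gamma\log T\log(|V|T))$\\\hline
Causal Tsallis-INF \cite{DLOS}&maintains weights on $V$&$O_{\mu,\cC}(\log T)$; $O_{\mu,\cC}(1)$ if $S=[k]$\\\hline
\moss&$O(k\log T)$ LPs&\eqref{eq:main}, tight for floors\\\hline
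\cert&$O(k\log T)$ LPs $+\,T^{o(1)}$ steps&\eqref{eq:main} and $(c^\star+o(1))\ln T$\\\hline
\end{tabular}
\caption{Instance-dependent guarantees. Here $\chi\le k-1$ is the capacity defined in \cite{ECMR}. The number of vertices can be exponential in $k$.}
\label{tab}
\end{table}

\section{Other Related Work}
If the vertices of $\cC$ are viewed as actions, the model is a bandit with mediator feedback \cite{MPDR,ECMR}, also studied as a causal bandit \cite{LMTY,LAR}. Metelli et al.\ \cite{MPDR} obtain bounded regret when all actions share a support. Liu, Attias and Roy \cite{LAR} obtain $O(\frac r\gamma\log(|V|T))$, where $r$ is the rank of $V$. The closest work is that of Drazkowski, Lee, Orabona and Seldin \cite{DLOS}. They prove a bound $O(\sqrt{\min\{|V|,k\}T})$, even against an adversary, and a logarithmic bound whose coefficient is tight up to constants on certain families of instances. They also show that $S=[k]$ suffices for bounded regret, and point out that $\gamma$ can overstate the difficulty. These facts are therefore not new here. What we add is the tight finite-time form, its combination with the exact constant on every instance, and algorithms that do not maintain weights on $V$; see Table~\ref{tab}. We treat only stochastic rewards, and at a finite horizon the earlier bounds can be smaller than ours, for example when $|V|$ or $\chi$ is small.

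Asymptotic optimality by itself is known for general structured bandits \cite{GL,CMP}, through algorithms that solve programs like \eqref{eq:GL}. Cuvelier, Combes and Gourdin \cite{CCG} solve the Gaussian semi-bandit version in polynomial time, given an oracle for budgeted linear maximization. Without constraints, M\'enard and Garivier \cite{MG} attain asymptotic and minimax optimality together.

We use several known ideas. Our index is a variant of anytime MOSS \cite{AB,DP}. Passing per-arm indices to an optimization routine is standard in combinatorial and causal bandits \cite{WC,LMTY}, and was done with MOSS indices in \cite{YWLL}. Subtracting part of the gap from each estimation error comes from \cite{WC,SJ}, and infrequent re-optimization from \cite{APS,KVO}. Our second algorithm follows the pattern of estimating, testing and committing in \cite{GL,LS17}. Our finite-time lower bound adapts the two-point argument of \cite{BPR}.

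\section{Algorithmic Results}
Neither algorithm needs to know $T$, a gap, or an interior point of $\cC$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:moss}
For every $T\ge2$, \moss (Algorithm~\ref{alg:moss}) solves $O(k\log T)$ LPs in the first $T$ rounds and has $R_T\le C\sqrt{kT}$. If the optimal vertex is unique, then also
\begin{equation}\label{eq:main}
R_T\le C\left(\frac k\kappa+\sum_{a=1}^k\frac1{\kappa_a}\ln\Big(1+\frac{\min\{T\kappa^2,\,1/v_a^\star\}}k\Big)\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cert}
\cert (Algorithm~\ref{alg:cert}) is consistent and satisfies both regret bounds of Theorem~\ref{thm:moss}. If $\mu\in(0,1)^k$ and the optimal vertex is unique, then also
\[
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le c^\star\le\frac12\sum_{a\notin S}\frac1{\delta_a}.
\]
In the first $T$ rounds it performs at most $2\cdot4^{\sqrt{\ln T}}$ search steps and solves $O(k\log T)$ other LPs. A search step is an LP call, an arithmetic operation, a comparison or a logarithm.
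\end{theorem}

\begin{theorem}\label{thm:lower}
\emph{(a)} Let $\cC=\{p: p([k])=1,\ p_a\ge\ell_a\text{ for all }a\}$, where $\ell\ge0$ and $\sum_a\ell_a\le1/2$. Let $0<\eps\le1/8$ and $T\ge k/\eps^2$. For every algorithm there is a Bernoulli instance with $\kappa=\eps$ on which
\[
R_T\ge\frac1{C\eps}\left(k+\sum_{a=1}^k\ln\Big(1+\frac{\min\{T\eps^2,\,1/\ell_a\}}k\Big)\right).
\]
\emph{(b) (Graves and Lai \cite{GL}.)} For every $\cC$, every consistent algorithm has $\liminf_T R_T/\ln T\ge c^\star$ on every Bernoulli instance with $\mu\in(0,1)^k$ and a unique optimal vertex.
\end{theorem}

Since $v_a^\star\ge\ell_a$ and $\kappa_a\ge\kappa$, part (a) matches \eqref{eq:main}. With $\eps=\sqrt{k/T}$ and $T\ge64k$, it also matches $\sqrt{kT}$. Part (b) is known, and we include its short proof for completeness. In terms of $\gamma$ alone, our analysis gives $R_T=O(\frac k\gamma\ln(e+T\gamma^2/k))$, which improves both theorems of \cite{CKSV18}. If every $v_a^\star$ is $\Omega(1/k)$, the regret is $O(k/\kappa)$ at all horizons.

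\begin{algorithm}[t]
\caption{\moss}\label{alg:moss}
\begin{algorithmic}[1]
\REQUIRE The routine $\LP$ for $\cC$. Write $\hat\mu_{a,n}:=(1+X_{a,1}+\dots+X_{a,n-1})/n$.
\FOR{$t=1,2,\dots$}
\STATE Let $\bar t$ be the least power of two that is at least $t$
\STATE Let $n_a$ be the largest power of two that is at most $1+(\text{number of pulls of $a$ so far})$
\STATE Set $U_a^t:=\hat\mu_{a,n_a}+\sqrt{\frac1{n_a}\ln\big(1+\frac{\bar t}{kn_a}\big)}$ for each arm $a$
\STATE If $t=1$ or $U^t\ne U^{t-1}$, set $p^t:=\LP(U^t)$; otherwise set $p^t:=p^{t-1}$
\STATE Draw $a^t\sim p^t$ and observe its reward
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Constrained-MOSS.}
The logarithm in the index depends on the share of rounds that an arm has received. Once play is close to $v^\star$, that share is about $v_a^\star$, so the logarithm stops growing. The difficulty is that the share is controlled only after the regret is. We therefore apply one estimate twice. The first application gives a logarithmic regret bound. This limits the total amount by which the arms fall behind their shares, and the second application then gives \eqref{eq:main}.

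\paragraph{Certified-MOSS.}
When groups overlap, the cheapest way to rule out the confusing vectors can depend on many arms jointly. Our second algorithm searches for such an experiment, runs it on fresh samples, and commits to its candidate vertex for as long as the evidence justifies. It works in stages and uses two copies of Algorithm~\ref{alg:moss}, called \scout and \backup. Each copy has its own clock and sees only its own rounds.

In stage $j$, let $h=\lfloor j^{1/8}\rfloor$ and $\Gamma=\{0,\frac1h,\dots,1\}^k$. Given an estimate $\tilde\mu$, the search computes $\hat v=\LP(\tilde\mu)$, the set $W=\{\LP(\lambda):\lambda\in\Gamma\}$, and
\[
\bar\Delta(v):=\tilde\mu^\top(\hat v-v)+\frac{\|v-\hat v\|_1}h,\qquad
H:=\sum_{a:\,\hat v_a=0}\ \max_{v\in W\setminus\{\hat v\}}\frac{v_a}{\bar\Delta(v)},
\]
with $\max\emptyset=0$. A \emph{plan} is a vector $w\in\{0,\frac1h,\frac2h,\dots\}^W$ such that $\sum_vw_v\le h$ and every coordinate of $x:=\sum_vw_vv$ is at least $1/h$. Its \emph{cost} is $\sum_vw_v\bar\Delta(v)$. Let $\kl_h(y,z)$ be the minimum of $\kl(y',z')$ over $y',z'\in[0,1]$ within $2/h$ of $y$ and $z$ respectively. A plan is \emph{valid} if
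\[
\sum_ax_a\,\kl_h(\tilde\mu_a,\lambda_a)\ge1\qquad\text{for all }\lambda\in\Gamma\cap\Lambda(\hat v).
\]
Membership in $\Lambda(\hat v)$ is decided by one LP. The value $\kl_h$ is either zero or attained at the nearest endpoints of the two intervals. There are at most $(|W|+1)^{h^2}$ plans, so enumeration finds a cheapest valid plan in $\exp(O(kh^2\ln(h+1)))$ steps. This is less than $2^j$ once $j$ is large in terms of $k$. The search is thus exhaustive, and it is affordable only because it is abandoned until the elapsed time far exceeds its length.

\begin{algorithm}[t]
\caption{\cert\ (a stage that fails ends at once)}\label{alg:cert}
\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$}
\STATE Run \backup until at least $e^{j^2/4}$ rounds have elapsed in total\label{s:backup}
\STATE Run \scout for $2^j$ rounds. Fail if it has so far pulled some arm fewer than $\lceil\sqrt j\rceil$ times\label{s:scout}
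\STATE Let $\tilde\mu_a$ be the mean of the first $\lceil\sqrt j\rceil$ rewards that \scout received from $a$
\STATE Search for a cheapest valid plan, for at most $2^j$ steps. Fail if the search does not finish, or if no valid plan has cost at most $H$\label{s:search}
\STATE \emph{Test:} play $x/\|x\|_1$ for $\lfloor2j(1+1/h)\|x\|_1\rfloor$ rounds. Pass if each arm $a$ is pulled at least $m_a:=\lceil2jx_a\rceil$ times in these rounds, and the mean of the first $m_a$ of these rewards is within $2/h$ of $\tilde\mu_a$. Otherwise fail
\STATE Let $i$ be least such that stages $i,\dots,j$ all passed with the same $\hat v$, and set $K_{ij}:=\sum_{l=i}^j2l$
\STATE \emph{Commit:} play $\hat v$ for $\lfloor e^{K_{ij}}/j^3\rfloor$ rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Examples}
We report no experiments, but the bounds can be evaluated directly in simple cases.

\paragraph{Effect of narrow constraints.}
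Partition the arms into two groups and require each to have mass in $[\frac{1-\beta}2,\frac{1+\beta}2]$, where $0<\beta<1$. Suppose the best means of the two groups differ by $\eps$, and every other arm is at least $\eps$ worse than the best arm of its group. Then $\gamma\le\beta\eps$, so the bounds of \cite{CKSV18} diverge as $\beta\to0$. However, every feasible transfer of mass away from $v^\star$ loses at least $\eps$ per unit, so $\kappa=\eps$. The bound \eqref{eq:main} is therefore $O(\frac k\eps\log T)$ for all $\beta$.

\paragraph{Effect of overlapping groups.}
Split $k=3m$ arms into a set $A_1$ of $m$ arms with mean $\frac12+\eps$ and a set $A_2$ of $2m$ arms with mean $\frac12$. Require $p_a+p_b\le1/m$ for all $a\in A_1$ and $b\in A_2$. Then $v^\star$ is uniform on $A_1$ and $\Delta(p)=\eps\,p(A_2)$. Summing the constraints over $a$ gives $p_b\le p(A_2)/m$. Hence $\delta_b\ge m\eps$ and $c^\star\le1/\eps$. On the other hand, all gaps are at most $\eps$, and the uniform distribution on any $m$ arms of $A_2$ is a vertex. The coefficients $k/\gamma$, $\mathrm{rank}(V)/\gamma$ and $\sum_{v\ne v^\star}1/\Delta(v)$ thus all exceed $c^\star$ by a factor $\Omega(k)$.

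\section{Proofs}
\subsection{Proof of Theorem \ref{thm:moss}}

\paragraph{Notations for the proof.}
Let $\tau_{a,n}$ be the round of the $n$-th pull of arm $a$, or $\infty$ if there is none, and let $\sigma_{a,n}=\min\{\tau_{a,n},T\}$. For a parameter $\theta>0$, put
\[
t_0=k/\theta^2,\qquad Y_{a,n}=\sqrt{1+\sigma_{a,n}/t_0}.
\]

\paragraph{Technical lemmas.}
The first two lemmas bound the total underestimation and overestimation of an arm. The third converts these into regret.

\begin{lemma}\label{lem:under}
For every arm $a$ and $\eps>0$, we have $\sum_{t\ge1}\E(\mu_a-U_a^t-\eps)_+\le Ck/\eps$.
\end{lemma}
\begin{proof}
Since $X_{a,n}\le1$, the estimate $\hat\mu_{a,n}$ is at least the mean of $X_{a,1},\dots,X_{a,n}$. Hoeffding's inequality gives $\Prob(\hat\mu_{a,n}\le\mu_a-x-b)\le e^{-2nx^2-2nb^2}$ for $x,b\ge0$. Take $b^2=\frac1n\ln(1+\bar t/(kn))$ and sum over the possible values of $n_a$. For $x>0$,
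\[
\Prob(U_a^t\le\mu_a-x)\le\sum_{n=1,2,4,\dots}\Big(\frac{kn}t\Big)^2e^{-2nx^2}
=\Big(\frac k{tx^2}\Big)^2\sum_{n=1,2,4,\dots}(nx^2)^2e^{-2nx^2}\le\Big(\frac{Ck}{tx^2}\Big)^2.
\]
Since $\sum_{t\ge1}\min\{1,(u/t)^2\}\le2u$, these probabilities sum over $t$ to at most $Ck/x^2$. Now integrate over $x>\eps$.
\end{proof}

\begin{lemma}\label{lem:over}
Let $0<\theta\le\eps$, and let $B\ge1$ satisfy $\E Y_{a,n}\le B(1+\theta^2n)$ for all $n\ge1$. Then
\[
\E\sum_{t\le T}p_a^t\,(U_a^t-\mu_a-\eps)_+\le C\Big(\frac1\theta+\frac{\ln B}\eps\Big).
\]
In particular, this holds with $B=\sqrt{1+T/t_0}$.
\end{lemma}
\begin{proof}
Let $Z_n=(U_a^{\tau_{a,n}}-\mu_a)_+$ if $\tau_{a,n}\le T$, and $Z_n=0$ otherwise. Since $U^t$ is fixed before $a^t\sim p^t$ is drawn, the left side equals $\sum_n\E(Z_n-\eps)_+$.

In round $\tau_{a,n}$, the counter $n_a$ equals a deterministic number $m\in(n/2,n]$, and $\E(\hat\mu_{a,m}-\mu_a)^4\le C/n^2$. If $\tau_{a,n}\le T$, the square of the bonus in that round is at most
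\[
\frac2n\ln\Big(1+\frac{4\sigma_{a,n}}{kn}\Big)\le\frac8n\ln\Big(1+\frac{\sigma_{a,n}/t_0}{\theta^2n}\Big)
\le\frac8n\Big(2\ln Y_{a,n}+\ln\Big(1+\frac1{\theta^2n}\Big)\Big).
\]
The function $\ln^2(ey)$ is concave on $[1,\infty)$, so $\E\ln^2Y_{a,n}\le\ln^2(eB(1+\theta^2n))$. Therefore
\[
(\E Z_n^4)^{1/2}\le\frac Cn\big(1+\ln B+|\ln(\theta^2n)|\big).
\]
Put $L=1+\ln B+\ln(\eps/\theta)$ and $u=n\eps^2/L$. Then $|\ln(\theta^2n)|\le|\ln u|+3L$, and hence
\[
(\E Z_n^4)^{1/2}\le C\eps^2\,\frac{1+|\ln u|}u\le C\eps^2\max\{u^{-5/4},u^{-3/4}\}.
\]
Use $(Z_n-\eps)_+\le Z_n$ when $u\le1$, and $(Z_n-\eps)_+\le Z_n^4/\eps^3$ when $u>1$. This gives
\[
\E(Z_n-\eps)_+\le C\eps\min\{u^{-5/8},u^{-3/2}\}.
\]
The right side is decreasing and integrable in $u$, and $u$ runs over the positive multiples of $\eps^2/L$. So the sum over $n$ is at most $CL/\eps$. Finally, $(1+\ln(\eps/\theta))/\eps\le1/\theta$.
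\end{proof}

\begin{lemma}\label{lem:clip}
If the optimal vertex is unique, then in every round
\[
\Delta(p^t)\le2\sum_ap_a^t\Big(U_a^t-\mu_a-\frac{\kappa_a}4\Big)_++2\sum_av_a^\star\Big(\mu_a-U_a^t-\frac\kappa4\Big)_+.
\]
\end{lemma}
\begin{proof}
We may assume that $z=p^t-v^\star\ne0$. Let $\rho=2\Delta(p^t)/\|z\|_1$. Since $p^t$ is a vertex, $\rho\ge\kappa_a$ whenever $z_a>0$, and in particular $\rho\ge\kappa$. The choice of $p^t$ gives $(U^t)^\top z\ge0$, so $\Delta(p^t)\le(U^t-\mu)^\top z$. Subtracting $\Delta(p^t)/2=\rho\|z\|_1/4$ from both sides gives
\[
\tfrac12\Delta(p^t)\le\sum_a(z_a)_+\big(U_a^t-\mu_a-\tfrac\rho4\big)+\sum_a(-z_a)_+\big(\mu_a-U_a^t-\tfrac\rho4\big).
\]
Take positive parts, and use $(z_a)_+\le p_a^t$ and $(-z_a)_+\le v_a^\star$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:moss}.}
The vector $U^t$ changes only when $\bar t$ or some $n_a$ doubles, which gives the number of LPs.

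For any optimal vertex $v^\star$ and any $\eps>0$, the inequality $\Delta(p^t)\le(U^t-\mu)^\top(p^t-v^\star)$ implies
\[
(\Delta(p^t)-2\eps)_+\le\sum_ap_a^t(U_a^t-\mu_a-\eps)_++\sum_av_a^\star(\mu_a-U_a^t-\eps)_+.
\]
Lemmas~\ref{lem:under} and~\ref{lem:over} with $\theta=\eps$ yield
\begin{equation}\label{eq:free}
\E\sum_{t\le T}(\Delta(p^t)-2\eps)_+\le\frac{Ck}\eps\Big(1+\ln\Big(1+\frac{T\eps^2}k\Big)\Big).
\end{equation}
Taking $\eps=\sqrt{k/T}$ proves $R_T\le C\sqrt{kT}$. Taking $\eps$ to be a quarter of the least positive gap of a vertex shows that $R_T=O_{\mu,\cC}(\ln T)$ on every instance, even one with ties.

Now let $v^\star$ be unique and set $\theta=\kappa/4$. Suppose that $B_a$ satisfies the hypothesis of Lemma~\ref{lem:over} for arm $a$. Applying that lemma with $\eps=\kappa_a/4$ to each arm with $\kappa_a<\infty$, together with Lemmas~\ref{lem:under} and~\ref{lem:clip}, we get
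\begin{equation}\label{eq:master}
R_T\le C\Big(\frac k\kappa+\sum_a\frac{\ln B_a}{\kappa_a}\Big).
\end{equation}
The first choice is $B_a=\sqrt{1+T/t_0}$. The algorithm does not depend on the horizon, so this shows that $R_s\le\frac{Ck}\kappa(1+\ln(1+s/t_0))$ for every $s$.

For the second choice, define the discounted shortfall of arm $a$ by
\[
d_a:=\sum_{t\le T}\frac{(v_a^\star-p_a^t)_+}{\sqrt{1+t/t_0}}.
\]
We have $\sum_a(v_a^\star-p_a^t)_+\le\Delta(p^t)/\kappa$. Splitting time at $t_0,2t_0,4t_0,\dots$ gives
\begin{equation}\label{eq:short}
\sum_a\E d_a\le\frac1\kappa\sum_{i\ge0}2^{(1-i)/2}R_{\lfloor2^it_0\rfloor}\le\frac{Ck}{\kappa^2}.
\end{equation}
Fix $a\in S$ and $n$, and write $\sigma=\sigma_{a,n}$, $Y=Y_{a,n}$ and $\Pi=\sum_{t\le\sigma}p_a^t$. The event $\{t\le\sigma\}$ is determined before round $t$. So $\E\Pi$ is the expected number of pulls of $a$ up to round $\sigma$, which is at most $n$. Moreover,
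\[
v_a^\star t_0\,Y(Y-1)\le v_a^\star t_0(Y^2-1)=v_a^\star\sigma\le\Pi+Yd_a.
\]
Since $Y\ge1$, it follows that $Y\le1+\theta^2(\Pi+d_a)/(kv_a^\star)$. Hence we may also choose
\[
B_a=\Big(1+\frac1{kv_a^\star}\Big)\big(1+\theta^2\,\E d_a\big).
\]
Taking the smaller available choice for each arm, we obtain
\[
\ln B_a\le\ln\Big(1+\frac{\min\{T\kappa^2,1/v_a^\star\}}k\Big)+\theta^2\,\E d_a .
\]
By \eqref{eq:short}, the last term contributes at most $Ck/\kappa$ to \eqref{eq:master}. This proves \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:cert}}

\paragraph{Notations for the proof.}
We may suppose that \scout, \backup, each test and each commitment use their own independent reward sequences and random bits, since this does not change the law of the process. Call a stage \emph{accurate} if it forms an estimate with $\|\tilde\mu-\mu\|_\infty\le1/h$. By Hoeffding's inequality,
\begin{equation}\label{eq:acc}
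\Prob(\text{stage $j$ forms an estimate and is not accurate})\le2ke^{-2\sqrt j/h^2}\le2ke^{-2j^{1/4}}.
\end{equation}
Let $R_s^\circ$ be the regret of Algorithm~\ref{alg:moss} after $s$ rounds. When $v^\star$ is unique, let $H^\star=\sum_{a\notin S}1/\delta_a$.

\paragraph{Technical lemmas.}
The first lemma holds on every instance.

\begin{lemma}\label{lem:sound}
If stage $j$ reaches its test with a non-optimal $\hat v$, then it is not accurate, and, given the past, it passes with probability at most $e^{-2j}$.
\end{lemma}
\begin{proof}
The vectors for which $\hat v$ is optimal form a convex set that does not contain $\mu$. So some corner $\lambda\in\Gamma$ of a grid cell containing $\mu$ lies in $\Lambda(\hat v)$. Let $D_a$ be the minimum of $\kl(y,\mu_a)$ over $y\in[0,1]$ with $|y-\tilde\mu_a|\le2/h$. Then $D_a\ge\kl_h(\tilde\mu_a,\lambda_a)$, so validity gives $\sum_ax_aD_a\ge1$. In an accurate stage every $D_a$ would be zero.

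By the relative-entropy form of Hoeffding's inequality \cite[Theorem~1]{H}, the mean of $m_a$ rewards of arm $a$ is within $2/h$ of $\tilde\mu_a$ with probability at most $e^{-m_aD_a}$. The reward sequences are independent, so the test passes with probability at most $\exp(-\sum_am_aD_a)\le e^{-2j}$.
\end{proof}

In the next three lemmas we assume that $\mu\in(0,1)^k$, that $v^\star$ is unique, and that $S\ne[k]$. Then $0<H^\star<\infty$.

\begin{lemma}\label{lem:H}
$c^\star\le H^\star/2$.
\end{lemma}
\begin{proof}
Let $P$ be the convex hull of the points $v/\Delta(v)$ with $v\in V\setminus\{v^\star\}$. All sums below are over $a\notin S$. Let $y\in P$ maximize $\sum_a\delta_a^{-1}\ln y_a$. Every arm can be pulled, so these $y_a$ are positive. For $x\in P$ we have $x_a\le1/\delta_a$, and first-order optimality of $y$ gives
\[
\sum_a\frac{x_a^2}{y_a}\le\sum_a\frac{x_a}{\delta_ay_a}\le H^\star .
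\]
If $\lambda$ is confusing, some vertex $v\neq v^\star$ satisfies $\sum_av_a(\lambda_a-\mu_a)>\Delta(v)$. Apply the Cauchy--Schwarz inequality with $x=v/\Delta(v)$, and then Pinsker's inequality:
\[
1\le H^\star\sum_ay_a(\lambda_a-\mu_a)^2\le\frac{H^\star}2\sum_ay_a\,\kl(\mu_a,\lambda_a).
\]
Since $y\in P$, we can write $H^\star y/2=\sum_vw_vv$ with $w\ge0$ and $\sum_vw_v\Delta(v)=H^\star/2$. This $w$ is feasible in \eqref{eq:GL}.
\end{proof}

\begin{lemma}\label{lem:plan}
For every $\xi>0$ there is $j_0$ such that every accurate stage $j\ge j_0$ has $\hat v=v^\star$ and has a valid plan of cost at most $\min\{c^\star+\xi,H\}$.
\end{lemma}
\begin{proof}
Each vertex is the unique optimum on a nonempty open cone. This cone is invariant under adding multiples of the all-ones vector, so it meets $(0,1)^k$. Hence $W=V$ for large $h$. In accurate stages with large $h$ we also have $\hat v=v^\star$ and $|\bar\Delta-\Delta|\le4/h$. Thus $H\to H^\star$, uniformly over accurate estimates. We may assume that $\xi<H^\star/4$, and then Lemma~\ref{lem:H} gives $c^\star+\xi\le H$ for large $h$.

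Choose $w^0$ feasible in \eqref{eq:GL} and $\rho>0$ such that $w_v^1:=(1+\rho)w_v^0+\rho$ satisfies $\sum_vw_v^1\Delta(v)<c^\star+\xi$. Let $x^0=\sum_vw_v^0v$ and $x^1=\sum_vw_v^1v$. All coordinates of $x^1$ are positive. We claim that there is an integer $M$ such that
\begin{equation}\label{eq:claim}
\sum_a(x_a^1+Mv_a^\star)\,\kl_h(\tilde\mu_a,\lambda_a)\ge1
\end{equation}
whenever $h\ge M$, $\|\tilde\mu-\mu\|_\infty\le1/h$ and $\lambda\in\Lambda(v^\star)$.

Suppose not. Then for each $M$ there are $\lambda^M\in\Lambda(v^\star)$ and $y^M,z^M\in[0,1]^k$ with
\[
\|y^M-\mu\|_\infty\le\frac3M,\qquad\|z^M-\lambda^M\|_\infty\le\frac2M,\qquad\sum_a(x_a^1+Mv_a^\star)\,\kl(y_a^M,z_a^M)<1.
\]
Let $\lambda$ be a limit point of $(\lambda^M)$. By Pinsker's inequality, $\lambda$ agrees with $\mu$ on $S$. By lower semicontinuity, $\sum_ax_a^1\kl(\mu_a,\lambda_a)\le1$, which forces $\lambda\in(0,1)^k$. As $V$ is finite, some vertex $v\ne v^\star$ has $\lambda^\top(v-v^\star)\ge0$. For small $s>0$ the vector $\lambda+s(\lambda-\mu)$ is then confusing, because its inner product with $v-v^\star$ is at least $s\Delta(v)>0$. Letting $s\to0$ gives $\sum_ax_a^0\kl(\mu_a,\lambda_a)\ge1$. Since $x^1\ge(1+\rho)x^0$, this is a contradiction, and the claim follows.

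Add $M$ to $w^1_{v^\star}$ and round all weights up to multiples of $1/h$. For large $h$ the result is a plan, and it is valid by \eqref{eq:claim}. Its cost tends to $\sum_vw_v^1\Delta(v)<c^\star+\xi$, uniformly over accurate estimates.
\end{proof}

\begin{lemma}\label{lem:pass}
Almost surely, all but finitely many stages are accurate and pass with $\hat v=v^\star$.
\end{lemma}
\begin{proof}
By the Borel--Cantelli lemma and \eqref{eq:acc}, it suffices to bound the remaining ways of failing by summable probabilities. Let $j$ be large, and let $\beta=\min_a\max_{p\in\cC}p_a>0$.

Suppose stage $j$ fails in Step~\ref{s:scout} because of arm $a$. Throughout this step, \scout has $n_a\le\lceil\sqrt j\rceil$ and its clock lies in $[2^{j-1},2^{j+1}]$. So the bonus of $a$ is at least of order $j^{1/4}$, and $U_a^t\ge3/\beta$. All indices are nonnegative, so $(U^t)^\top p^t\ge3$. Hence $\sum_bp_b^t(U_b^t-\mu_b-1)_+\ge1$ in each of these $2^j$ rounds. By Lemma~\ref{lem:over} with $\theta=\eps=1$ and horizon $2^{j+1}$, the sum of these quantities has expectation at most $Ckj$. By Markov's inequality, this failure has probability at most $Ckj2^{-j}$.

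For large $j$ the search finishes. By Lemma~\ref{lem:plan}, an accurate stage then has $\hat v=v^\star$ and does not fail in Step~\ref{s:search}.

The test has at most $4jh$ rounds. Since $x_a\ge1/h$, the number of pulls of $a$ in the test is binomial with mean at least $2jx_a(1+1/h)-1\ge m_a+j/h^2$. By Hoeffding's inequality, it is less than $m_a$ with probability at most $e^{-j/(2h^5)}$. The mean of $m_a\ge2j/h$ rewards differs from $\mu_a$ by more than $1/h$ with probability at most $2e^{-4j/h^3}$. If neither event occurs for any arm, an accurate stage passes. Both bounds are summable because $h\le j^{1/8}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:cert}.}
Let $J=\lfloor2\sqrt{\ln T}\rfloor$. Within $T$ rounds, only stages $j\le J$ get past Step~\ref{s:backup}. So there are at most $2^{J+1}\le2\cdot4^{\sqrt{\ln T}}$ search steps. All other LPs are solved by the two copies of Algorithm~\ref{alg:moss}.

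\emph{Finite-time bounds.} The regret of a round is nonnegative, so each copy contributes at most $R_T^\circ$. By Lemma~\ref{lem:sound}, stages $i,\dots,j$ all pass with non-optimal candidates with probability at most $e^{-K_{ij}}$. The expected regret of all commitments is therefore at most
\[
\sum_{j\ge1}\sum_{i\le j}e^{-K_{ij}}\cdot\frac{e^{K_{ij}}}{j^3}\le2.
\]
The tests occupy at most $\sum_{j\le J}4j^2\le32\ln^{3/2}T$ rounds. Hence
\begin{equation}\label{eq:crude}
R_T\le2R_T^\circ+2+32\ln^{3/2}T.
\end{equation}
With the two consequences of \eqref{eq:free}, this gives $R_T\le C\sqrt{kT}$ and consistency.

Now let $v^\star$ be unique. If $T\le(k/\kappa^2)^2$, then $\ln^{3/2}T\le CT^{1/4}\le Ck/\kappa$, and \eqref{eq:crude} gives \eqref{eq:main}. For larger $T$ we bound the tests more carefully. By \eqref{eq:acc}, the tests of inaccurate stages contribute at most $\sum_j8kj^2e^{-2j^{1/4}}\le Ck$ in expectation. An accurate stage that reaches its test has $\hat v=v^\star$ by Lemma~\ref{lem:sound}. It follows that $\Delta\le\bar\Delta$ and $H\le H^\star$, so the regret of its test is at most
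\begin{equation}\label{eq:test}
2j(1+1/h)\cdot(\text{cost of the plan})\le4jH^\star .
\end{equation}
Let $Q_T$ be the total regret of the tests of accurate stages within $T$ rounds. Then always $Q_T\le4J^2H^\star\le16H^\star\ln T$. We have $H^\star\le\sum_{a\notin S}1/\kappa_a$, and $\ln T\le2\ln(T\kappa^2/k)$ when $T>(k/\kappa^2)^2$. This proves \eqref{eq:main}.

\emph{The limit.} If $S=[k]$, no vector is confusing, so $c^\star=0$, and $R_T$ is bounded by \eqref{eq:main}. Suppose that $S\ne[k]$. The bound on $c^\star$ is Lemma~\ref{lem:H}. By Lemma~\ref{lem:pass}, there is an almost surely finite $F$ such that all stages $j>F$ are accurate and pass with $\hat v=v^\star$. The commitment of such a stage lasts at least $\lfloor e^{j^2-F^2}/j^3\rfloor$ rounds.

This length eventually exceeds $e^{(j+1)^2/4}$, so \backup almost surely receives finitely many rounds. The number $N_T$ of its rounds among the first $T$ is independent of its own rewards and random bits. Its contribution is therefore $\E R^\circ_{N_T}$. Since $R^\circ_{N_T}\le R_T^\circ=O_{\mu,\cC}(\ln T)$, dominated convergence shows that this is $o(\ln T)$. \scout contributes at most $R^\circ_{2^{J+1}}=O_{\mu,\cC}(\sqrt{\ln T})$. Commitments and inaccurate tests contribute $O(k)$.

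It remains to bound $Q_T$. If the test of stage $j>F+1$ starts by round $T$, then the commitment of stage $j-1$ has ended, which forces $j^2\le(1+o(1))\ln T$. Summing the left side of \eqref{eq:test} over these $j$ and applying Lemma~\ref{lem:plan} gives $\limsup_TQ_T/\ln T\le c^\star$ almost surely. Since $Q_T/\ln T\le16H^\star$, the reverse Fatou lemma gives the same bound for $\E Q_T$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use the Bretagnolle--Huber inequality and the divergence decomposition \cite[Theorem~14.2 and Lemma~15.1]{LS20}. For Bernoulli instances $\mu,\lambda$ and an event $E$ determined by the first $s$ rounds, they give
\begin{equation}\label{eq:BH}
\Prob_\mu(E)+\Prob_\lambda(E^c)\ge\frac12\exp\Big(-\sum_a\kl(\mu_a,\lambda_a)\;\E_\mu\sum_{t\le s}p_a^t\Big).
\end{equation}

\paragraph{Part (a).}
Assume that $\ell_1$ is the largest floor. Put $f=1-\sum_a\ell_a\ge1/2$, and write $p^t=\ell+f\pi^t$, where $\pi^t$ is a distribution. Let $\mu=(\frac12+\eps,\frac12,\dots,\frac12)$. For $a\ne1$, obtain $\lambda^a$ from $\mu$ by raising coordinate $a$ to $\frac12+2\eps$. The vertices of $\cC$ are the points $\ell+fe_a$, so all $k$ instances have $\kappa=\eps$. Let $R$ be the largest of their regrets, and define
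\[
y_a=\E_\mu\sum_{t\le T}f\pi_a^t,\qquad z_a=\frac{\min\{T\eps^2,1/\ell_a\}}k,\qquad T_a=\Big\lfloor\frac{kz_a}{\eps^2}\Big\rfloor\ge\frac{kz_a}{2\eps^2}.
\]
Then $\eps\sum_{a\ne1}y_a\le R$, $T_a\le T$ and $\ell_aT_a\le1/\eps^2$.

Fix $a\ne1$ and let $E=\{\sum_{t\le T_a}\pi_a^t\ge T_a/2\}$. The sum of the gaps incurred is at least $\eps T_a/4$ on $E$ under $\mu$, and also on $E^c$ under $\lambda^a$. Since $\kl(\frac12,\frac12+2\eps)\le16\eps^2$, inequality \eqref{eq:BH} gives
\[
2R\ge\frac{\eps T_a}8\exp(-16-16\eps^2y_a).
\]
Thus $z_a\le(C\eps R/k)\,e^{16\eps^2y_a}$, and so $\ln(1+z_a)\le C\eps R/k+16\eps^2y_a$. Summing over $a\ne1$ and using $z_1\le z_2$, we get $\sum_a\ln(1+z_a)\le C\eps R$. Finally, at least $k/2$ arms have $\ell_a\le1/k$, and hence $z_a\ge1$. So $k\le C\eps R$ as well.

\paragraph{Part (b).}
Let $\lambda$ be confusing. No point of $\cC$ is optimal for both $\mu$ and $\lambda$, so there is $b>0$ such that the two gaps of every point sum to at least $2b$. Apply \eqref{eq:BH} to $E=\{\Delta(\frac1T\sum_tp^t)\ge b\}$. By consistency, its left side is $o(T^{\alpha-1})$ for every $\alpha>0$. Hence
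\[
\liminf_{T\to\infty}\frac1{\ln T}\sum_a\kl(\mu_a,\lambda_a)\,\E_\mu\sum_{t\le T}p_a^t\ge1.
\]
Write $\E_\mu\sum_{t\le T}p^t=(\ln T)\sum_vw_v^Tv$ with $w^T\ge0$, so that $R_T/\ln T=\sum_vw_v^T\Delta(v)$. If the lower limit of this quantity is finite, take a subsequence that attains it and along which $w_v^T$ converges for all $v\ne v^\star$. The weight of $v^\star$ plays no role in \eqref{eq:GL}, so the limit is feasible there. Its value is therefore at least $c^\star$.\qed

\subsection{Laminar Constraints}
The groups are \emph{laminar} if any two are disjoint or nested. In this case the finite-time bound improves and $c^\star$ has a closed form, similar to the one known for matroid bandits \cite{TP}.

\begin{theorem}
For laminar groups and a unique optimal vertex, both algorithms satisfy \eqref{eq:main} with $\delta_a$ in place of $\kappa_a$. If $\mu\in(0,1)^k$, then
\[
c^\star=\sum_{a\notin S}\frac{\delta_a}{\kl(\mu_a,\mu_a+\delta_a)}.
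\]
\end{theorem}
\begin{proof}
Together with $[k]$ and the singletons, the groups form a tree. For $p\in\cC$, let $z=p-v^\star$ and send a signed flow $z(G)$ into each node $G$ from its parent. Decompose this flow into leaf-to-leaf paths that follow its direction. This writes $z=\sum_iz^i$, where $z^i=s_i(e_{a_i}-e_{b_i})$, $s_i>0$, and $z^i(G)$ lies between $0$ and $z(G)$ for every node $G$. Hence $v^\star+z^i$ and $p-z^i$ both lie in $\cC$. Also $\sum_{i:a_i=a}s_i=(z_a)_+$ and $\sum_{i:b_i=b}s_i=(-z_b)_+$.

The inequality $\Delta(q)\ge\delta_{a_i}(q_{a_i}-v_{a_i}^\star)$ holds at the vertices, and so on all of $\cC$. At $q=v^\star+z^i$ it gives $\rho_i:=\mu_{b_i}-\mu_{a_i}\ge\delta_{a_i}\ge\kappa$. Therefore
\begin{equation}\label{eq:lam}
\Delta(p)=\sum_is_i\rho_i\ge\sum_{a\notin S}\delta_ap_a .
\end{equation}
If $p=p^t$ is chosen by Algorithm~\ref{alg:moss}, feasibility of $p-z^i$ gives $U_{a_i}^t\ge U_{b_i}^t$. So
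\[
\tfrac12\rho_i\le\big(U_{a_i}^t-\mu_{a_i}-\tfrac14\delta_{a_i}\big)_++\big(\mu_{b_i}-U_{b_i}^t-\tfrac14\kappa\big)_+.
\]
Multiplying by $s_i$ and summing proves Lemma~\ref{lem:clip} with $\delta_a$ in place of $\kappa_a$. The rest of the proofs of \eqref{eq:main} used only $\kappa_a\ge\kappa$ and $H^\star\le\sum_{a\notin S}1/\kappa_a$, and both remain true for $\delta_a$.

Next, fix $a\notin S$ and let $v^a$ be a vertex attaining $\delta_a$. For $p=v^a$ we have $\Delta(p)=\delta_ap_a$, so every term with $a_i=a$ has $\rho_i=\delta_a$. Hence $\mu_a+\delta_a=\mu_{b_i}<1$, and $\mu+(\delta_a+s)e_a$ is confusing for small $s>0$. Every feasible $w$ in \eqref{eq:GL} thus has $\sum_vw_vv_a\ge1/\kl(\mu_a,\mu_a+\delta_a)$. With \eqref{eq:lam}, this gives the lower bound on $c^\star$.

Conversely, \eqref{eq:lam} shows that every confusing $\lambda$ has $\lambda_a>\mu_a+\delta_a$ for some $a\notin S$. Adding weight $1/(v_a^a\,\kl(\mu_a,\mu_a+\delta_a))$ to $v^a$ for each $a\notin S$ therefore gives a feasible $w$, and it has the stated value.
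\end{proof}

\section{Conclusion}
In the model of Celis, Kapoor, Salehi and Vishnoi, an index policy that solves $O(k\log T)$ LPs attains the minimax rate, together with a gap-dependent bound that is tight for per-item floors. Adding a sparse sequence of tests makes it asymptotically optimal on every polytope, at the price of a constant factor in the finite-time bounds.

Two questions remain. Our finite-time lower bound concerns floors, and the optimal finite-time regret for an arbitrary polytope is open. We also give no rate for the $o(\ln T)$ term in Theorem~\ref{thm:cert}. This term cannot be uniform over polytopes: with tiny positive floors we have $c^\star=0$, yet Theorem~\ref{thm:lower}(a) forces logarithmic growth for a long time. It would be useful to make it explicit, and to replace the exhaustive search by a practical procedure.

\end{document}
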